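# THE POINTWISE MULTIPLIER RULE FOR VECTOR ALLOCATIONS UNDER A COVERABILITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(q)=\int_X e(x,q(x))\,d\mu x$, where $\mu$ is complete and $\sigma$-finite and $q$ takes values in a separable Banach space $B$. The integrand need not be measurable. It is assumed to have a cover: a jointly measurable concave function which agrees with it at extremizing points, these points determining the pointwise supremum of the Lagrangian. It is proved that a maximizer of the Lagrangian functional satisfies the pointwise multiplier rule in three cases: $B$ is finite-dimensional; $B$ is quasi-reflexive and the cover is upper semicontinuous; or $B$ has the Radon–Nikodým property and the cover is upper semicontinuous with bounded domain. The first two classes of spaces are sharp. For every space outside the class, the corresponding assertion is equivalent to Lebesgue measurability of all $\mathbf\Sigma^1_2$ sets, which is independent of ZFC. The same equivalence holds for the third assertion when $B$ contains $c_0$.

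This paper concerns the necessity theorem of Wagner and Stone [14, Theorem 5], in which the Borel hypotheses of [13] are replaced by a condition on the concave envelope of the integrand. Their allocations are real-valued, and their proof depends on the order of the line. The interchange rules available for vector allocations, such as those of Bùi and Combettes [1], require the integrand itself to be jointly measurable. We treat vector allocations without that requirement, under a coverability condition weaker than that of [14] even on the line. Necessity is proved in Theorem 4 and Corollary 5. Theorem 10 and Corollary 11 determine exactly the separable Banach spaces in which it holds, both for arbitrary and for upper semicontinuous covers. Remarks 6 and 12 make comparisons with earlier work. The existence theorem of [14] is not treated.

Let $(X,\mathscr A,\mu)$ be a complete $\sigma$-finite measure space. Call $\mu$ *standard* if it is the completion of a Borel measure on a Borel subset of a Polish space; this is assumed only where stated. Statements about $x\in X$ may fail on a null set. Let $B$ be a real separable Banach space, let $Y(x)\subset B$ be arbitrary nonempty sets, and let $e$ be any real function on $\Omega=\{(x,y):y\in Y(x)\}$. Let $\Phi$ consist of the Bochner integrable $q$ such that $q(x)\in Y(x)$ and $e(\cdot,q(\cdot))\in L^1(\mu)$. For $q\in\Phi$ and $\lambda\in B^*$, put

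$$E(q)=\int_X e(x,q(x))\,d\mu x,\qquad C(q)=\int_X q\,d\mu,\qquad l_\lambda(x,y)=e(x,y)-\lambda y.$$

As in [14], $(q^*,\lambda)$ satisfies the *functional multiplier rule* if $q^*$ maximizes $E-\lambda C$ on $\Phi$. It satisfies the *pointwise multiplier rule* if $q^*(x)$ maximizes $l_\lambda(x,\cdot)$ on $Y(x)$ for $x\in X$.

We write $\omega$ for the positive integers, $\mathscr B(Z)$ for the Borel sets of $Z$, $H(x)$ for a section of a subset $H$ of a product, and $\operatorname{ext}K$ for the extreme points of $K$. An *extremizing point* of a concave $g:B\to[-\infty,\infty)$ is a $y$ such that $(y,g(y))$ is an extreme point of the hypograph $\{(y,r)\in B\times\mathbb R:r\le g(y)\}$. Every extreme point of the hypograph has this form.

*Definition 1.* Let $\lambda\in B^*$. A function $m:X\times B\to[-\infty,\infty)$ *covers $e$ at $\lambda$* if:

(i) $m$ is $\mathscr A\otimes\mathscr B(B)$ measurable, and $m(x,\cdot)$ is concave for $x\in X$;

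(ii) for $x\in X$, each extremizing point $y$ of $m(x,\cdot)$ lies in $Y(x)$ and satisfies $e(x,y)=m(x,y)$;

(iii) for $x\in X$,
$$\sup_{y\in Y(x)}l_\lambda(x,y)=\sup_{y\in B}\,[m(x,y)-\lambda y]=\sup_{y\text{ extremizing}}[m(x,y)-\lambda y].$$

The cover is *closed* if each $m(x,\cdot)$ is upper semicontinuous on $B$. It is *bounded* if each set $\{y:m(x,y)>-\infty\}$ is bounded.

A Banach space $Z$ is *quasi-reflexive* if $\dim Z^{**}/Z<\infty$. A point $z$ of a convex set $K$ is *denting* if, for every $\varepsilon>0$, it lies outside the closed convex hull of $\{z'\in K:\|z'-z\|>\varepsilon\}$. Denting points are extreme. We use the following known results.

(A) If $Z$ is Polish and $H\in\mathscr A\otimes\mathscr B(Z)$, then $\{x:H(x)\ne\emptyset\}\in\mathscr A$. On this set there are measurable $h_1,h_2,\dots$ whose values at $x$ form a dense subset of $H(x)$ [2, Theorems III.22, III.23].

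(B) A Borel subset of a product of two Polish spaces whose sections are $\sigma$-compact has Borel projection (Arsenin–Kunugui [9, 18.18]).

(C) A coanalytic subset of such a product contains the coanalytic graph of a function defined on its whole projection (Kondô [9, 36.14]).

(D) An injective Borel map between standard Borel spaces has Borel range and Borel inverse. Analytic sets are universally measurable [9, 15.2, 21.10].

(E) In a space with the Radon–Nikodým property, every closed bounded convex set is the closed convex hull of its denting points (Phelps; see [4, Chap. VII]).

(F) A Banach space which is not quasi-reflexive contains a basic sequence, bounded away from $0$, which can be partitioned into infinitely many infinite subsequences, each with bounded partial sums (Davis and Johnson [3]).

A set is $\mathbf\Sigma^1_2$ if it is the projection of a coanalytic set, and $\mathbf\Delta^1_2$ if both it and its complement are $\mathbf\Sigma^1_2$. Consider the statements

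$(\mathrm M_\Sigma)$ every $\mathbf\Sigma^1_2$ subset of $[0,1]$ is Lebesgue measurable;

$(\mathrm M_\Delta)$ every $\mathbf\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable.

By the isomorphism theorem for measures [9, 17.41], each implies the same statement for all finite Borel measures on standard Borel spaces. Both follow from Martin's axiom with $2^{\aleph_0}>\aleph_1$, and both fail under $V=L$ [7, Chaps. 25, 26]. Thus both are independent of ZFC, provided ZFC is consistent.

LEMMA 2. *Let $\nu$ be a finite Borel measure on a standard Borel space $S$, let $Z$ be a separable Banach space, and let $H\subset S\times Z$ be Borel with convex sections. Suppose that* (a) *$Z$ is finite-dimensional, or* (b) *$Z$ is quasi-reflexive and the sections are closed. Then, after a $\nu$-null Borel set is deleted from $S$, the set $\{(t,z):z\in\operatorname{ext}H(t)\}$ is Borel.*

*Proof.* For $(t,z)\in H$, let $W(t,z)=\{u:z+u\in H(t),\ z-u\in H(t)\}$. These sets are convex and symmetric, and they have Borel graph. We must show that $N=\{(t,z)\in H:W(t,z)\ne\{0\}\}$ is Borel.

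In case (a), let $Z=\mathbb R^d$. A Borel set with convex sections in $\mathbb R^d$ has Borel projection. Indeed, the sections in the last coordinate are intervals, so by (B) eliminating that coordinate leaves a Borel set. Its sections in $\mathbb R^{d-1}$ are convex, and induction applies. Now $N$ is the union over $i\le d$ of the sets on which $W(t,z)\cap\{u:u_i>0\}$ is nonempty. Hence $N$ is Borel.

In case (b), let $d=\dim Z^{**}/Z$. Since $Z^{**}$ is separable, $Z^*$ has a norm dense sequence $(f_i)$. Put
$$H_n(t)=H(t)\cap\{z:\|z\|\le n\},\qquad \sigma_{ni}(t)=\sup\{f_i(z):z\in H_n(t)\}.$$
The sets $\{\sigma_{ni}>a\}$ are analytic, so after deleting a null set we may assume that every $\sigma_{ni}$ is Borel. By separation, the weak* closure of $H_n(t)$ in $Z^{**}$ is
$$K_n(t)=\{\xi:\|\xi\|\le n\text{ and }\xi(f_i)\le\sigma_{ni}(t)\text{ for all }i\},$$
and $K_n(t)\cap Z=H_n(t)$.

Let $Q_n$ be the set of $(t,z)\in H$ for which there are linearly independent $\xi_0,\dots,\xi_d\in Z^{**}$ with $z\pm\xi_j\in K_n(t)$ for all $j$. Such $\xi_j$ lie in the ball of radius $n$, which is weak* compact and metrizable. The relation between $(t,z)$ and $(\xi_0,\dots,\xi_d)$ is Borel. Its sections are $\sigma$-compact, because linear independence is a weak* open condition. By (B), $Q=\bigcup_nQ_n$ is Borel.

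If $(t,z)\in Q_n$, the span of $\xi_0,\dots,\xi_d$ contains a nonzero $u\in Z$. By convexity and symmetry, $z\pm\varepsilon u\in K_n(t)\cap Z$ for small $\varepsilon>0$. Thus $Q\subset N$. If $(t,z)\in H\setminus Q$, the closed set $W(t,z)$ spans at most $d$ dimensions, so $W(t,z)\setminus\{0\}$ is $\sigma$-compact. By (B), $N\setminus Q$ is Borel, and therefore so is $N$.

LEMMA 3. *Let $\mu$ be finite, let $Z$ be a separable Banach space, and let $H\in\mathscr A\otimes\mathscr B(Z)$ have convex sections. Let $f\in Z^*$, let $c:X\to\mathbb R$ be measurable, and suppose that*
$$A(x)=\{z\in\operatorname{ext}H(x):f(z)>c(x)\}\ne\emptyset\quad\text{for }x\in X.$$
*Then there is a measurable $h$ with $h(x)\in A(x)$ for $x\in X$ in each of these cases:*

(a) *$Z$ is finite-dimensional;*

(b) *$Z$ is quasi-reflexive and each $H(x)$ is closed;*

(c) *$Z$ has the Radon–Nikodým property and each $K(x)=H(x)\cap\{f\ge c(x)\}$ is closed and bounded;*

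(d) *$(\mathrm M_\Sigma)$ holds;*

(e) *$(\mathrm M_\Delta)$ holds and $\mu$ is standard.*

*Proof.* Consider (c) first, and take $(h_n)$ as in (A) for $K$. Let $d_j(x,z)$ be the infimum of $\|z-\sum_i a_ih_{n_i}(x)\|$ over finite rational convex combinations in which every $\|h_{n_i}(x)-z\|>1/j$, with $\inf\emptyset=\infty$. This function is jointly measurable. A point $z\in K(x)$ is denting exactly when $d_j(x,z)>0$ for all $j$. By (E), $K(x)$ has a denting point with $f(z)>c(x)$, and by (A) one can be chosen measurably. It is extreme in $H(x)$, since any sufficiently short segment in $H(x)$ centered at it lies in $K(x)$.

For the other cases, choose $A_1,A_2,\ldots\in\mathscr A$ generating a $\sigma$-algebra $\mathscr A_0$ such that $c$ is $\mathscr A_0$ measurable and $H\in\mathscr A_0\otimes\mathscr B(Z)$. Define $\theta:X\to\{0,1\}^\omega$ by $\theta(x)=(1_{A_n}(x))_n$, and let $\nu$ be the image of $\mu$. There are Borel $H'$ and $c'$ with $H(x)=H'(\theta(x))$ and $c=c'\circ\theta$. Since $\mu$ is complete, preimages of $\nu$-measurable sets are in $\mathscr A$.

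The set of $t$ for which $H'(t)$ is convex, or in case (b) closed and convex, is coanalytic. It contains $\theta(x)$ for almost every $x$, so by (D) it contains a Borel set $S$ of full $\nu$ measure. Let
$$A'=\{(t,z):t\in S,\ z\in\operatorname{ext}H'(t),\ f(z)>c'(t)\}.$$
In cases (a) and (b), Lemma 2 lets us assume that $A'$ is Borel. We then apply (A) to its preimage in $X\times Z$.

In general $A'$ is coanalytic. Let $g$ be a function given by (C). For Borel $V\subset Z$, the set $g^{-1}(V)$ is $\mathbf\Sigma^1_2$. In case (d) it is therefore $\nu$-measurable, and $h=g\circ\theta$ serves.

In case (e), delete a Borel null set so that $H$ and $c$ are Borel and every remaining $A(x)$ is nonempty. We may then take $S=X$ and let $\theta$ be the identity. Now $g$ is defined on all of $S$, so $g^{-1}(V)$ and its complement are both $\mathbf\Sigma^1_2$. Hence $g$ is measurable.

THEOREM 4. *Suppose that $q^*\in\Phi$, $\lambda\in B^*$, and $m$ covers $e$ at $\lambda$. Assume one of the following:*

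(a) *$B$ is finite-dimensional;*

(b) *$B$ is quasi-reflexive and $m$ is closed;*

(c) *$B$ has the Radon–Nikodým property and $m$ is closed and bounded;*

(d) *$(\mathrm M_\Sigma)$ holds;*

(e) *$(\mathrm M_\Delta)$ holds and $\mu$ is standard.*

*Then $(q^*,\lambda)$ satisfies the functional multiplier rule if and only if it satisfies the pointwise multiplier rule.*

*Proof.* The pointwise rule gives the functional rule by integration.

For the converse, let $Z=B\times\mathbb R$, let $H(x)$ be the hypograph of $m(x,\cdot)$, and put
$$f(y,r)=r-\lambda y,\qquad c(x)=l_\lambda(x,q^*(x)).$$
By Definition 1(iii), the pointwise rule fails at $x$ exactly when $f>c(x)$ somewhere on $H(x)$, and then also somewhere on $\operatorname{ext}H(x)$. By (A), these $x$ form a measurable set. Suppose it has a subset $P$ with $0<\mu(P)<\infty$; in case (e) take $P$ Borel.

The corresponding case of Lemma 3 applies on $P$. For (c), note that an upper semicontinuous concave function has a continuous affine majorant, so $H(x)\cap\{f\ge c(x)\}$ is bounded. We obtain measurable $p$ and $r$ with $(p(x),r(x))\in\operatorname{ext}H(x)$ and $r(x)-\lambda p(x)>c(x)$ on $P$. By Definition 1(ii),
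$$p(x)\in Y(x),\qquad e(x,p(x))=m(x,p(x))=r(x).$$
Shrink $P$, keeping its measure positive, so that $p$ and $r$ are bounded on it. Let $q=p$ on $P$ and $q=q^*$ elsewhere. Then $q\in\Phi$ and $E(q)-\lambda C(q)>E(q^*)-\lambda C(q^*)$, so the functional rule fails. This proves the theorem.

COROLLARY 5. *Let $\mu$ be nonatomic and let $\Lambda:B\to\mathbb R^k$ be bounded and linear. Suppose that for each $\eta\in\mathbb R^k$ there is a cover of $e$ at $\eta\cdot\Lambda$ for which one of* (a)–(e) *holds. Let $q^*\in\Phi$, and let $v=\Lambda C(q^*)$ be interior to $\Lambda C(\Phi)$. Then $q^*$ maximizes $E$ subject to $\Lambda C(q)=v$ (subject to $\Lambda C(q)\le v$) if and only if $(q^*,\eta\cdot\Lambda)$ satisfies the pointwise multiplier rule for some $\eta$ (some $\eta\ge0$).*

*Proof.* Sufficiency follows by integration. For necessity, note that two members of $\Phi$ may be pasted along any measurable set. Hence $R=\{(\Lambda C(q),E(q)):q\in\Phi\}$ is convex by Lyapunov's theorem [4, Chap. IX]. It misses the convex set of $(w,r)$ with $r>E(q^*)$ and $w=v$ (respectively $w\le v$). Separation gives $(\eta,\eta_0)\ne0$, with $\eta_0\ge0$ and in the second case $\eta\ge0$, such that
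$$\eta_0E(q)-\eta\cdot\Lambda C(q)\le\eta_0E(q^*)-\eta\cdot v\quad\text{for }q\in\Phi.$$
Since $v$ is interior, $\eta_0>0$. Divide by $\eta_0$ and apply Theorem 4.

*Remark 6.* We show how the scalar theorem is recovered. Let $m$ satisfy Assumption 1 of [14]. There is nothing to prove where the interval $Y(x)$ is a point. Elsewhere choose measurable $p_n(x)$ forming a dense subset of its interior, and let $a_n(x)\le p_n(x)\le b_n(x)$ be the nearest extremizing points. By Lemmas 3 and 4 of [14], these belong to $Y(x)$, and $a_n$, $b_n$ and $m(\cdot,p_n(\cdot))$ are measurable.

Let $m_0(x,\cdot)$ equal $m(x,\cdot)$ on the interval $\bigcup_n[a_n(x),b_n(x)]$ and $-\infty$ elsewhere. On this interval, continuity gives
$$m_0(x,y)=\lim_{j\to\infty}\sup\{m(x,p_n(x)):|p_n(x)-y|<1/j\},$$
so $m_0$ is jointly measurable. Its extremizing points are extremizing for $m$. Since $m(x,\cdot)$ is continuous, majorizes $e(x,\cdot)$, and is affine on each $[a_n(x),b_n(x)]$, Definition 1(iii) holds for every $\lambda$. Thus Theorem 4(a) contains Theorem 5 of [14] for complete $\sigma$-finite $\mu$. For other measures it applies on each set of finite measure; the finite substance hypothesis of [14] serves to reduce to such sets.

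The present condition is strictly weaker. Let $Y(x)=[0,\infty)$ and $0\le e(x,y)\le\min(y,1)$, with $e(x,1)=1$ and $e$ otherwise arbitrary. The envelope $\min(y,1)$, extended by $-\infty$, covers $e$ at every $\lambda\ge0$. It has no extremizing point beyond $1$, so Assumption 1(iv) of [14] fails.

In the plane, Definition 1(i) cannot be relaxed to measurability for the completed product of $\mu$ with Lebesgue measure. Let $X=[0,1]$, let $D\subset X$ and its complement have inner measure zero, and put $a=1+1_D$. Let $Y(x)=[-a(x),a(x)]\times\{0\}$, and let $e(x,\cdot)$ be the indicator of the two endpoints. Then $\Omega$ is null for the product, and the function equal to $1$ on $\Omega$ and $-\infty$ elsewhere satisfies (ii) and (iii). For $q\in\Phi$, the set where $e(x,q(x))=1$ is null, since $a=\|q\|$ is measurable there. Hence $(0,0)$ satisfies the functional rule but not the pointwise rule.

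We turn to the converse of Theorem 4. Let $I=[0,1]$ and $\mathscr N=\omega^\omega$. For $a\in\mathscr N$, write $a|n$ for its first $n$ entries. For a finite, possibly empty, sequence $s$, write $[s]$ for the set of its extensions in $\mathscr N$ and $sl$ for $s$ followed by $l$.

LEMMA 7. *If $(\mathrm M_\Sigma)$ fails, there are $X\subset I$ of positive outer measure and a coanalytic $G\subset I\times\mathscr N$ such that $G(t)\ne\emptyset$ for every $t\in X$, while $\{t:\rho(t)\in G(t)\}$ is Lebesgue null for every Borel $\rho:I\to\mathscr N$. If $(\mathrm M_\Delta)$ fails, $X$ may be taken Borel.*

*Proof.* Remove from a nonmeasurable $\mathbf\Sigma^1_2$ set a Borel subset of maximal measure. The remainder $X$ has positive outer measure and inner measure zero, and it is the projection of a coanalytic $G$. The set $\{t:\rho(t)\in G(t)\}$ is a coanalytic subset of $X$, so it is measurable and null.

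If $D$ is a nonmeasurable $\mathbf\Delta^1_2$ set, remove from $I$ Borel subsets of maximal measure of $D$ and of $I\setminus D$. The remainder $X$ is Borel and has positive measure. Both $X\cap D$ and $X\setminus D$ are $\mathbf\Sigma^1_2$ sets of inner measure zero. Apply the preceding argument to each, and take the union of the two sets $G$.

Fix a coanalytic $G\subset I\times\mathscr N$, and let $\pi:\mathscr N\to\mathscr N$ delete the even-numbered entries. Since the complement of $G$ is analytic, there is a closed $F\subset I\times\mathscr N$ such that
$$\mathscr N\setminus G(t)=\pi(F(t))\quad\text{for all }t\in I.\tag{1}$$
Say that a Borel set $Y\subset I\times B$, with convex sections containing $0$, *realizes* $G$ if there are Borel maps $\rho_k:B\to\mathscr N$, $k\in\omega$, such that whenever $G(t)\neq\emptyset$:

(R1) each $y\in\operatorname{ext}Y(t)$ satisfies $\rho_k(y)\in G(t)$ for some $k$;

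(R2) $Y(t)$ lies in the closed convex hull of $\operatorname{ext}Y(t)$.

LEMMA 8. *If $B$ is infinite-dimensional, then $G$ has a realization with bounded sections such that, whenever $G(t)\ne\emptyset$, each point of $Y(t)$ is a finite convex combination of extreme points.*

*Proof.* Let $\mathscr P$ be the disjoint union of the spaces $\mathscr N^n$, $n\in\omega$. Make it a forest by declaring, for $n\ge2$, that the parent of $(w_1,\dots,w_{n-1},r)$ is $(w_1,\dots,w_{n-2},\pi w_{n-1})$. Write $p'\preceq p$ if $p'$ is $p$ or an ancestor of $p$.

Let $\mathscr P(t)$ consist of the tuples all of whose entries before the last lie in $F(t)$. It is closed under taking parents. By (1), a member is a leaf of $\mathscr P(t)$ exactly when its last entry lies in $G(t)$. Any other member has children with every possible last entry.

Take a normalized basic sequence $(u_s)$ in $B$, indexed by the finite sequences. The map $a\mapsto\sum_{n\ge1}2^{-n}u_{a|n}$ is continuous on $\mathscr N$. Its values are linearly independent, because finitely many distinct $a$ have distinct initial segments of some common length. Composing with a Borel isomorphism and rescaling, we get a Borel, linearly independent family $(v_p)_{p\in\mathscr P}$ with $\|v_p\|\le2^{-n}$ on $\mathscr N^n$.

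Let $Y(t)$ be the set of finite sums $\sum_{p\in\mathscr P(t)}a_pv_p$ such that $\sum_{p\in A}|a_p|\le1$ for every antichain $A$. It is convex and contains $0$. It is bounded, since each $\mathscr N^n$ is an antichain. List the nonzero terms of each sum according to a Borel linear order of $\mathscr P$. This exhibits $Y$ as an injective Borel image of a Borel set, so $Y$ is Borel by (D).

Call each sum $\sum_{p'\preceq p}\pm v_{p'}$ a *vertex at $p$*. It lies in $Y(t)$ if $p\in\mathscr P(t)$. We claim that each $y=\sum a_pv_p\in Y(t)$ is a convex combination of such vertices.

Let $S$ be the finite set consisting of the $p$ with $a_p\ne0$ and their ancestors. For $p\in S$, let $b_p$ be the largest value of $\sum_{p'\in A}|a_{p'}|$ over antichains $A\subset\{p':p\preceq p'\}$. Let $d_p$ be $b_p$ minus the sum of $b_{p'}$ over the children $p'\in S$ of $p$. Then $b_p>0$, $|a_p|\le b_p$, $d_p\ge0$, and $\sum_{p\in S}d_p\le1$. Also, the sum of the $d_p$ over $p\in S$ with $p\succeq p'$ is $b_{p'}$. Hence
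$$y=\sum_{p\in S}d_p\sum_{p'\preceq p}\frac{a_{p'}}{b_{p'}}\,v_{p'}.$$
Each inner sum is a convex combination of vertices at $p$, and $0$ is the midpoint of two vertices. The claim follows.

Suppose $G(t)\ne\emptyset$. If $p\in\mathscr P(t)$ is not a leaf, it has a child which is a leaf, and each vertex at $p$ is the midpoint of two vertices at that child. Now let $y$ be a vertex at a leaf $p$, and suppose $y\pm u\in Y(t)$. One-point antichains show that $u$ has coefficient $0$ at each $p'\preceq p$. Any other $p'\in\mathscr P(t)$ forms an antichain with $p$, so $u$ has coefficient $0$ there too.

Thus the extreme points of $Y(t)$ are exactly the vertices at leaves, and their convex hull is $Y(t)$. By (D), the map sending a vertex at $p$ to the last entry of $p$ extends to a Borel map on $B$. It satisfies (R1).

LEMMA 9. *If $B$ is not quasi-reflexive, then $G$ has a realization which is closed in $I\times B$. If $B$ contains an isomorphic copy of $c_0$, the sections may also be taken bounded.*

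*Proof.* Take a basic sequence as in (F). Label one of its subsequences $(z_k)_{k\in\omega}$ and the others $(z_{j,s,i})_{i\in\omega}$, where $j\in\omega$ and $s$ is a finite sequence. Choose $c_{j,s}>0$ such that
$$\sum_s c_{j,s}\sup_l\Big\|\sum_{i\le l}z_{j,s,i}\Big\|\le2^{-j}.$$
Then
$$v_j(a)=\sum_{n\ge0}c_{j,a|n}\sum_{i\le a_{n+1}}z_{j,a|n,i}$$
defines a continuous map $v_j:\mathscr N\to B$ with $\|v_j(a)\|\le2^{-j}$.

Let $\gamma=(\gamma_j)$ be a sequence of signed Borel measures on $\mathscr N$, each of variation at most $1$. Write $\alpha_k=\gamma_{2k-1}$ and $\beta_k=\gamma_{2k}$, and put
$$y(\gamma)=\sum_j\int v_j\,d\gamma_j+\sum_k\beta_k(\mathscr N)z_k\tag{2}$$
whenever the last series converges. The coefficient of $z_{j,s,i}$ in $y(\gamma)$ is
$$c_{j,s}\Big(\gamma_j[s]-\sum_{l<i}\gamma_j[sl]\Big).\tag{3}$$
Taking $i=1$ shows that $\gamma_j[s]$ is a continuous function of $y(\gamma)$. In particular, the affine map $\gamma\mapsto y(\gamma)$ is injective.

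Let $\Gamma(t)$ be the convex set of pairs $(\alpha,\beta)$ such that $\alpha$ is a probability measure, $\beta$ is a signed measure carried by $F(t)$, and the image $\pi|\beta|$ of $|\beta|$ satisfies $\pi|\beta|\le\alpha$. Define
$$Y(t)=\{y(\gamma):(\alpha_k,\beta_k)\in\Gamma(t)\text{ for all }k,\text{ and (2) converges}\}.$$

We first prove that $Y$ is closed. Let $t_n\to t$ and $y(\gamma^n)\to y$, with $y(\gamma^n)\in Y(t_n)$. The limits $b_j(s)=\lim_n\gamma_j^n[s]$ exist, and the sum of $|b_j(s)|$ over sequences of any fixed length is at most $1$. The coefficient of $z_{j,s,i}$ in $y$ is given by (3) with $b_j$ in place of $\gamma_j$. It tends to $0$ as $i\to\infty$, since the basic sequence is bounded away from $0$. Therefore
$$b_j(s)=\sum_l b_j(sl).\tag{4}$$

Let $\bar b_j(s)$ be the increasing limit, as $p\to\infty$, of the sum of $|b_j(s')|$ over extensions $s'$ of $s$ of length $p$. The functions $(\bar b_j\pm b_j)/2$ are nonnegative and satisfy (4), so they define Borel measures on $\mathscr N$. Their difference $\gamma_j$ has variation at most $1$ and satisfies $\gamma_j[s]=b_j(s)$. Each $\alpha_k$ is a probability measure.

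The variation of a measure on an open set $U$ is the supremum of its variation sums over finite disjoint families of cylinders in $U$. Hence
$$|\beta_k|(U)\le\liminf_n|\beta_k^n|(U).$$
Taking $U=\pi^{-1}[s]$ gives $\pi|\beta_k|\le\alpha_k$ on cylinders, and so on all Borel sets. Each point outside $F(t)$ has a neighborhood missing $F(t_n)$ for all large $n$, so $\beta_k$ is carried by $F(t)$.

Finally, $y-\sum_j\int v_j\,d\gamma_j$ lies in the closed span of the basic sequence. Its coefficient is $0$ at each $z_{j,s,i}$ and $\beta_k(\mathscr N)$ at $z_k$. Thus (2) converges, and $y=y(\gamma)\in Y(t)$.

Next we find the extreme points. Let $(\alpha,\beta)\in\Gamma(t)$. If $0<\alpha(A)<1$ for some Borel $A$, restrict the pair to $(A,\pi^{-1}A)$ and to the complements, and normalize. This shows that the pair is not extreme. The pairs with $\alpha=\delta_r$ form a face, in which $\beta$ ranges over the unit ball of measures on $F(t)\cap\pi^{-1}(r)$. By (1),
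$$\operatorname{ext}\Gamma(t)=\{(\delta_r,0):r\in G(t)\}\cup\{(\delta_{\pi w},\pm\delta_w):w\in F(t)\}.\tag{5}$$

Changing a single pair does not affect convergence in (2). Hence $y(\gamma)$ is extreme in $Y(t)$ if and only if every $(\alpha_k,\beta_k)$ is extreme in $\Gamma(t)$. Convergence forces $\beta_k(\mathscr N)\to0$. By (5), at an extreme point $\alpha_k$ is therefore a point mass in $G(t)$ for all large $k$. Reading successive entries from the coefficients $c_{2k-1,s}\alpha_k[s]$ gives a Borel map $\rho_k$ on $B$ with $\rho_k(y(\gamma))=r$ whenever $\alpha_k=\delta_r$. This proves (R1).

For (R2), let $r_0\in G(t)$, $y\in Y(t)$ and $f\in B^*$. Obtain $y_n$ from $y$ by replacing all pairs after the $n$th by $(\delta_{r_0},0)$. By (2), $y_n\to y$. The contribution of the $k$th pair $(\alpha,\beta)$ to $f(y_n)$ is $\int g\,d\alpha+\int h\,d\beta$, where
$$g=f\circ v_{2k-1},\qquad h=f\circ v_{2k}+f(z_k).$$
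Let $M$ be the supremum of this contribution over the set (5). Then $g\circ\pi+|h|\le M$ on $F(t)$ and $g\le M$ on $G(t)$. By (1), $g\le M$ everywhere. Consequently
$$\int g\,d\alpha+\int h\,d\beta\le\int g\,d(\alpha-\pi|\beta|)+\int(g\circ\pi+|h|)\,d|\beta|\le M.$$
We may therefore replace the first $n$ pairs of $y_n$ by extreme pairs with arbitrarily small loss in $f$. It follows that $f(y)\le\sup\{f(z):z\in\operatorname{ext}Y(t)\}$, and separation gives (R2).

For any fixed $r$, the point whose pairs all equal $(\delta_r,0)$ belongs to every $Y(t)$. Translate it to $0$. If $B$ contains $c_0$, use a copy of the unit vector basis in place of the sequence from (F). The sums (2) are then uniformly bounded.

THEOREM 10. *Suppose that $(\mathrm M_\Sigma)$ fails and $B$ is infinite-dimensional. Then there are a nonzero complete finite nonatomic measure $\mu$, a set $\Omega\in\mathscr A\otimes\mathscr B(B)$ with convex sections $Y(x)$, and a function $e:\Omega\to\{0,1\}$ such that:*

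(i) *the function $m$ equal to $1$ on $\Omega$ and $-\infty$ elsewhere covers $e$ at every $\lambda$, and on $Y(x)$ it is the least continuous concave majorant of $e(x,\cdot)$;*

(ii) *$\Phi\ne\emptyset$, and $(q,0)$ satisfies the functional multiplier rule for every $q\in\Phi$;*

(iii) *no $(q,\lambda)\in\Phi\times B^*$ satisfies the pointwise multiplier rule.*

*The sets $Y(x)$ may be taken bounded and equal to the convex hulls of their extreme points. Alternatively, they may be taken closed if $B$ is not quasi-reflexive, and closed and bounded if $B$ contains $c_0$. If $(\mathrm M_\Delta)$ fails, $\mu$ may in each case be taken to be Lebesgue measure on a Borel subset of $I$.*

*Proof.* Take $X$ and $G$ from Lemma 7. Let $\mathscr A$ consist of the traces on $X$ of Lebesgue measurable sets, and let $\mu$ be outer Lebesgue measure on $\mathscr A$. Take a realization $Y$ from Lemma 8 or Lemma 9, as required, and let $e(x,\cdot)$ be the indicator of $\operatorname{ext}Y(x)$. The extremizing points of $m(x,\cdot)$ are the extreme points of $Y(x)$, so (i) follows from (R2).

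Let $q$ be measurable with $q(x)\in Y(x)$. It agrees almost everywhere with the restriction of a Borel map $\tilde q:I\to B$. By (R1), the set where $q(x)$ is extreme is contained, up to a null set, in
$$\bigcup_k\{x:\rho_k(\tilde q(x))\in G(x)\}.$$
This union is null by Lemma 7, so $e(\cdot,q(\cdot))=0$ almost everywhere. Thus $0\in\Phi$ and $E$ vanishes on $\Phi$, proving (ii). For $q\in\Phi$ and $\lambda\in B^*$, (i) now gives
$$\sup_{y\in Y(x)}l_\lambda(x,y)\ge1-\lambda q(x)=1+l_\lambda(x,q(x))\quad\text{for }x\in X,$$
which proves (iii).

COROLLARY 11. *Fix a separable Banach space $B$. Say that necessity holds for a class of covers if, for all complete $\sigma$-finite $\mu$ and all $Y,e,q^*,\lambda$, the functional multiplier rule implies the pointwise rule whenever $e$ has a cover at $\lambda$ in that class.*

(i) *Necessity holds for all covers if and only if $B$ is finite-dimensional or $(\mathrm M_\Sigma)$ holds.*

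(ii) *Necessity holds for closed covers if and only if $B$ is quasi-reflexive or $(\mathrm M_\Sigma)$ holds.*

(iii) *If $B$ contains $c_0$, necessity holds for closed bounded covers if and only if $(\mathrm M_\Sigma)$ holds.*

*If only standard measures are admitted, the same statements hold with $(\mathrm M_\Delta)$ in place of $(\mathrm M_\Sigma)$.*

*Proof.* Combine Theorems 4 and 10.

For example, in $\ell^2$ necessity is a theorem of ZFC for closed covers and is independent of ZFC for arbitrary covers. In $\ell^1$ it is a theorem for closed bounded covers and is independent for closed covers. By Lemma 8, the equivalence in (i) persists if every point of the graph of the cover must be a finite convex combination of extreme points of its hypograph. That is the literal analogue of Assumption 1(iv) of [14].

The classification for closed bounded covers is incomplete. When $(\mathrm M_\Sigma)$ fails, we have not treated spaces which lack the Radon–Nikodým property and contain no copy of $c_0$.

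*Remark 12.* The idea of passing to extremizing points, where $e$ inherits measurability from $m$, is that of [14]. The interchange principle of [1] assumes a jointly measurable integrand. Applied to $m$, it does not ensure that the competing allocations stay where $e=m$. Sagara [10] treats infinite-dimensional integral constraints by means of saturated measures. That is a different question, and Corollary 5 is confined to finitely many constraints.

Measurable selection of extreme points of compact convex sets is classical [2, Chap. IV]. The extreme points of a convex Borel subset of $\mathbb R^d$ are known to form a Borel set (see [5]), and Borel sets with convex sections are studied by Schlee [11]. We claim no novelty for Lemma 2(a), for the denting point argument in Lemma 3, or for the connection between coanalytic uniformization and measurability used in Lemmas 3 and 7.

The closest antecedents of Lemma 9 are the non-Borel sets of extreme points of Jayne and Rogers [6] and, especially, Kaufman's complete $\mathbf\Sigma^1_2$ class of closed bounded convex subsets of $c_0$ [8]. The idea of encoding $\mathbf\Sigma^1_2$ statements by extreme points in $c_0$ is his. Coverability requires the additional property (R2), and the classification requires the construction in every space which is not quasi-reflexive, together with Lemma 2(b). Sequences of the kind in (F) are an established tool in the work of Ostrovskii and Silber on weak* derived sets; see [12].
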